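\documentclass[10pt,twocolumn,letterpaper]{article}
\usepackage[margin=0.7in,columnsep=0.35in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite,indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}

\begin{document}
\title{An Elementary Proof of the Lower Bounds for \\ Recovery of Diffusion Network Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Park and Honorio proved that $\Omega(k\log(p/k))$ cascades are needed to identify the $k$ parents of a node among $p$ candidates, in both discrete and continuous time. We prove each of their theorems in a few lines, without entropy, divergences or Fano's inequality. Deleting the unknown edges lowers the likelihood of a cascade by at most a constant factor, and once they are deleted the learner can only guess. The argument at least doubles the original sample thresholds, and shows that the probability of success decays exponentially below them. In continuous time, it needs no lower bound on the transmission function.
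\end{abstract}

\section{Introduction}
When information spreads through a social network, one can often record when each person adopts it, but not who influenced whom. The network inference problem asks for the edges of the network, given such records, which are called cascades. Park and Honorio \cite{park} gave explicit lower bounds on the number of cascades that any algorithm needs for this task. The purpose of this paper is to prove their bounds more simply.

\textbf{Basic diffusion model. }
In the Independent Cascade (IC) model \cite{kempe}, every edge of a directed graph carries a probability. A node that turns active at time $t$ gets one chance to activate each inactive out-neighbor at time $t+1$. These trials are independent, and each succeeds with the probability on its edge. A cascade is the list of the resulting activation times.

\textbf{Related works. }
For graphs with $p$ nodes and in-degree at most $k$, Netrapalli and Sanghavi \cite{netrapalli} obtained a lower bound of order $k\log(p/k)$ from Fano's inequality, assuming correlation decay. Under regularity conditions, Daneshmand et al.\ \cite{daneshmand} recovered continuous-time networks from $\mathcal{O}(k^3\log p)$ cascades, and Pouget-Abadie and Horel \cite{pouget} recovered discrete-time networks from $\mathcal{O}(k\log p)$ measurements.

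The closest work is \cite{park}, which contains the models below and the only earlier proof of these theorems that we know. That proof applies Fano's inequality, bounds the mutual information by pairwise Kullback-Leibler (KL) divergences, and splits these over the samples. It then reduces to disjoint parent sets, and uses Jensen's inequality to bound each divergence by the logarithm of a maximal likelihood ratio. Thus the observation that likelihood ratios are bounded in these models is due to Park and Honorio. Ghoshal and Honorio \cite{ghoshal} used the graph with no edges as a reference distribution for Bayesian networks, again within Fano's method.

Bounding the probability of success directly by a change of measure is also a known idea. It is the most elementary case of the meta-converse of Polyanskiy et al.\ \cite{polyanskiy}, which Venkataramanan and Johnson \cite[Lemma 2.1]{venkat} adapted to statistical estimation; see also Baraud \cite{baraud}. It can be phrased in terms of maximal leakage, as in Issa et al.\ \cite{issa} and Esposito \cite[Corollary 3.12]{esposito}. The counting bound of Baldassini et al.\ \cite{baldassini} for group testing is a close relative.

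Our contribution is to observe that this one step, applied to the network with its unknown edges deleted, replaces the whole argument of \cite{park} and gives stronger conclusions. The proofs below invoke none of the cited results.

\section{Ensemble of Discrete-time Diffusion Networks}
We first recall the model and the main theorem of \cite{park}. Throughout, $1\le k\le p$ and $0<\theta_0<1$.

\subsection{The two-layer network}
At time $1$, a source $s_1$ activates each of the nodes $1,\ldots,p$ independently with probability $\theta_0$, and it always activates an auxiliary node $s_2$. A hypothesis is a $k$-element set $\pi\subseteq\{1,\ldots,p\}$, and $\FF$ denotes the class of all $\binom{p}{k}$ hypotheses. At time $2$, the node $s_2$ and the active nodes of $\pi$ make independent attempts on a child node $p+1$. The attempt of $s_2$ succeeds with probability $\theta_0$, and each of the others with probability $\theta:=1-\theta_0^{1/k}$.

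A sample is the vector $\bm t=(\bm x,t_{p+1})$ of activation times, where $\bm x=(t_1,\ldots,t_p)$ is the first layer and $t_i=\infty$ means that node $i$ stays inactive. Let $\PP_\pi$ denote probability under the hypothesis $\pi$. The law of $\bm x$ does not depend on $\pi$. Given $\bm x$, the child stays inactive with probability
\begin{align}
q_\pi(\bm x)=(1-\theta_0)(1-\theta)^{|\{i\in\pi\,:\,t_i<\infty\}|}. \label{eq_q}
\end{align}

In the \emph{recovery experiment}, $\bar\pi$ is drawn uniformly from $\FF$, and a dataset $S$ of $n$ independent samples is drawn from $\PP_{\bar\pi}$. A learner, which may be randomized, sees $S$ and outputs $\hat\pi\in\FF$. Theorem~2 of \cite{park} states that every learner has $\PP[\hat\pi\ne\bar\pi]\ge 1/2$ whenever
\begin{align}
n\le\frac{k\log p-k\log k-2\log 2}{2\log\frac{1}{\theta_0}}. \label{eq_old1}
\end{align}

\subsection{Lower Bounds by Deleting Edges}
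Let $\PP_\emptyset$ denote probability in the same network with $\pi=\emptyset$, so that only $s_2$ can activate the child.

\begin{lemma}\label{lem1}
In the discrete-time model, every hypothesis $\pi$ and every sample $\bm t$ satisfy
\begin{align*}
\PP_\pi(\bm t)\le\frac{1}{\theta_0}\,\PP_\emptyset(\bm t).
\end{align*}
\end{lemma}
\begin{proof}
The first layer has the same law in both networks. Given the first layer, adding the edges from $\pi$ cannot make the child more likely to stay inactive, and it raises the probability of activation from $\theta_0$ to at most $1$.
\end{proof}

The lower bound follows by summing over the possible answers of the learner.

\begin{theorem}\label{thm1}
In the recovery experiment for the discrete-time model, every learner satisfies
\begin{align*}
\PP[\hat\pi=\bar\pi]\le\theta_0^{-n}\Big/\binom{p}{k}.
\end{align*}
In particular, $\PP[\hat\pi\ne\bar\pi]\ge1/2$ whenever
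\begin{align}
n\le\frac{k\log p-k\log k-\log 2}{\log\frac{1}{\theta_0}}. \label{eq_new1}
\end{align}
\end{theorem}
\begin{proof}
Multiplying Lemma~\ref{lem1} over the $n$ samples gives $\PP_\pi(S)\le\theta_0^{-n}\,\PP_\emptyset(S)$ for every dataset $S$. The law of $\hat\pi$ given $S$ does not depend on the network, so
\begin{align}
\PP[\hat\pi=\bar\pi]
&=\frac{1}{|\FF|}\sum_{\pi\in\FF}\PP_\pi[\hat\pi=\pi]\nonumber\\
&\le\frac{\theta_0^{-n}}{|\FF|}\sum_{\pi\in\FF}\PP_\emptyset[\hat\pi=\pi]
=\frac{\theta_0^{-n}}{|\FF|}. \label{eq_sum}
\end{align}
Finally, Eq~(\ref{eq_new1}) says that $\theta_0^{-n}\le\frac12(p/k)^k$, while $|\FF|=\prod_{i=0}^{k-1}\frac{p-i}{k-i}\ge(p/k)^k$.
\end{proof}

If $n$ satisfies Eq~(\ref{eq_old1}), then $2n$, and hence $n$, satisfies Eq~(\ref{eq_new1}). Theorem~2 of \cite{park} is therefore proved for all $p$, $k$ and $\theta_0$. In its range, Eq~(\ref{eq_sum}) in fact bounds the probability of success by $\frac12(k/p)^{k/2}$. Note also that the proof never used the value of $\theta$.

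\section{Ensemble of Continuous-time Diffusion Networks}
The same argument covers the continuous-time model of \cite{park}. Only the constant in the lemma changes.

\subsection{The two-layer network}
Fix $T>0$. Nodes are activated with the same probabilities as before, but an active first-layer node now draws its time from $[0,T]$, and an active child draws its time from $[T,2T]$. The only parent of a first-layer node is $s_1$, and the law $\mu$ of $\bm x$ is again the same under all hypotheses. (This is also the convention of \cite{park}, where the first-layer factors cancel in the proof of Lemma~3.)

Given $\bm x$, the child stays inactive with probability $q_\pi(\bm x)$, as in Eq~(\ref{eq_q}). Otherwise $t_{p+1}=T+u$, where $u\in[0,T]$ has a probability density $f(u;\pi)$, called the transmission function. We take likelihoods with respect to $\mu\otimes\nu$, where $\nu$ is Lebesgue measure on $[T,2T]$ plus a unit mass at $\infty$. The likelihood of a sample is then
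\begin{align*}
L_\pi(\bm x,\infty)&=q_\pi(\bm x),\\
L_\pi(\bm x,T+u)&=\big(1-q_\pi(\bm x)\big)f(u;\pi).
\end{align*}

\subsection{Domination of Transmission Functions}
We require only an upper bound on the transmission functions.

\begin{condition}[Domination]\label{cond}
There are a probability density $g$ on $[0,T]$ and a constant $\kappa\ge1$ such that $f(u;\pi)\le\kappa\,g(u)$ for all $u\in[0,T]$ and $\pi\in\FF$.
\end{condition}

Park and Honorio assume that $0<\kappa_1\le f(u;\pi)\le\kappa_2<\infty$. This implies Condition~\ref{cond} with $\kappa=\kappa_2/\kappa_1$, by taking $g=f(\cdot\,;\pi_0)$ for any fixed $\pi_0\in\FF$. Condition~\ref{cond} also admits densities that vanish somewhere, such as a truncated Rayleigh density. We write
\begin{align*}
C:=\kappa\Big(\frac{1}{\theta_0}-(1-\theta_0)\Big),
\end{align*}
and note that $C>1$ because $\theta_0+1/\theta_0>2$.

\subsection{Lower Bounds by Deleting Edges}
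Let $\PP_\emptyset$ and $L_\emptyset$ refer to the network with $\pi=\emptyset$ in which the child has transmission function $g$.

\begin{lemma}\label{lem2}
In the continuous-time model under Condition~\ref{cond}, every hypothesis $\pi$ and every sample $\bm t$ satisfy
\begin{align*}
L_\pi(\bm t)\le C\,L_\emptyset(\bm t).
\end{align*}
\end{lemma}
\begin{proof}
Since $(1-\theta)^k=\theta_0$, Eq~(\ref{eq_q}) gives $\theta_0(1-\theta_0)\le q_\pi(\bm x)\le1-\theta_0$. Hence
\begin{align*}
L_\pi(\bm x,\infty)&\le 1-\theta_0\le C\,L_\emptyset(\bm x,\infty),\\
L_\pi(\bm x,T+u)&\le\big(1-\theta_0(1-\theta_0)\big)\,\kappa\,g(u)\\
&=C\,\theta_0\,g(u)=C\,L_\emptyset(\bm x,T+u).\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm2}
In the recovery experiment for the continuous-time model under Condition~\ref{cond}, every learner satisfies
\begin{align*}
\PP[\hat\pi=\bar\pi]\le C^{n}\Big/\binom{p}{k}.
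\end{align*}
In particular, $\PP[\hat\pi\ne\bar\pi]\ge1/2$ whenever
\begin{align}
n\le\frac{k\log p-k\log k-\log 2}{\log C}. \label{eq_new2}
\end{align}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem2} and independence, the likelihoods of a dataset satisfy $L_\pi(S)\le C^nL_\emptyset(S)$. Multiply by the probability that the learner outputs $\pi$ on input $S$, and integrate over $S$. This gives $\PP_\pi[\hat\pi=\pi]\le C^n\,\PP_\emptyset[\hat\pi=\pi]$. Averaging over $\pi$ as in Eq~(\ref{eq_sum}) proves the first claim. Under Eq~(\ref{eq_new2}) we have $C^n\le\frac12(p/k)^k\le\frac12\binom{p}{k}$, which proves the second.
\end{proof}

Theorem~4 of \cite{park} asserts failure with probability at least $1/2$ when
\begin{align}
n\le\frac{k\log p-k\log k-2\log 2}{2\log\max\{C,1/\theta_0\}}, \label{eq_old2}
\end{align}
where $C$ is evaluated at $\kappa=\kappa_2/\kappa_1$. If $n$ satisfies Eq~(\ref{eq_old2}), then $2n$, and hence $n$, satisfies Eq~(\ref{eq_new2}). Thus that theorem follows in full as well.

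We end with the exponential example of \cite{park}.

\begin{corollary}[Exponential Distribution]
Let $f(u;\pi)=\lambda e^{-\lambda u}/(1-e^{-\lambda T})$ on $[0,T]$, where $\lambda>0$. If $n$ satisfies the discrete-time bound in Eq~(\ref{eq_new1}), then every learner in the continuous-time recovery experiment has $\PP[\hat\pi\ne\bar\pi]\ge1/2$.
\end{corollary}
\begin{proof}
Here $f$ does not depend on $\pi$, so Condition~\ref{cond} holds with $g=f$ and $\kappa=1$. Then $1<C\le1/\theta_0$, so Eq~(\ref{eq_new1}) implies Eq~(\ref{eq_new2}), and Theorem~\ref{thm2} applies.
\end{proof}

Corollary~5 of \cite{park} assumes Eq~(\ref{eq_old2}) with $\kappa=e^{\lambda T}$, which implies Eq~(\ref{eq_new1}). So it too follows, and its dependence on $\lambda$ and $T$ can be dropped.

\section{Conclusion}
The lower bounds of Park and Honorio follow from one comparison with the network whose unknown edges have been deleted. Each cascade multiplies the bound on the probability of success by a constant, starting from the value $1/\binom{p}{k}$ of a blind guess. For fixed $\theta_0$ and $\kappa$, recovery therefore needs $\Omega(k\log(p/k))$ cascades in both models. This is $\Omega(k\log p)$ when $k\le p^{1-\varepsilon}$ for a fixed $\varepsilon>0$. The argument does not address matching upper bounds for these ensembles.

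\begin{thebibliography}{99}
\small
\bibitem{park} K.~Park and J.~Honorio, ``Information-theoretic lower bounds for recovery of diffusion network structures,'' in \emph{Proc.\ IEEE ISIT}, 2016. arXiv:1601.07932.

\bibitem{kempe} D.~Kempe, J.~Kleinberg, and \'E.~Tardos, ``Maximizing the spread of influence through a social network,'' in \emph{Proc.\ ACM KDD}, 2003.

\bibitem{netrapalli} P.~Netrapalli and S.~Sanghavi, ``Finding the graph of epidemic cascades,'' arXiv:1202.1779, 2012.

\bibitem{daneshmand} H.~Daneshmand, M.~Gomez-Rodriguez, L.~Song, and B.~Sch\"olkopf, ``Estimating diffusion network structures: Recovery conditions, sample complexity \& soft-thresholding algorithm,'' in \emph{Proc.\ ICML}, 2014. arXiv:1405.2936.

\bibitem{pouget} J.~Pouget-Abadie and T.~Horel, ``Inferring graphs from cascades: A sparse recovery framework,'' in \emph{Proc.\ ICML}, 2015. arXiv:1505.05663.

\bibitem{ghoshal} A.~Ghoshal and J.~Honorio, ``Information-theoretic limits of Bayesian network structure learning,'' in \emph{Proc.\ AISTATS}, 2017. arXiv:1601.07460.

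\bibitem{polyanskiy} Y.~Polyanskiy, H.~V.~Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~56, no.~5, 2010.

\bibitem{venkat} R.~Venkataramanan and O.~Johnson, ``A strong converse bound for multiple hypothesis testing, with applications to high-dimensional estimation,'' \emph{Electron.\ J.\ Stat.}, vol.~12, 2018. arXiv:1706.04410.

\bibitem{baraud} Y.~Baraud, ``About the lower bounds for the multiple testing problem,'' arXiv:1807.05410, 2018.

\bibitem{issa} I.~Issa, A.~B.~Wagner, and S.~Kamath, ``An operational approach to information leakage,'' arXiv:1807.07878, 2018.

\bibitem{esposito} A.~R.~Esposito, ``Minimax quantile bounds via information measures,'' arXiv:2608.20857, 2026.

\bibitem{baldassini} L.~Baldassini, O.~Johnson, and M.~Aldridge, ``The capacity of adaptive group testing,'' in \emph{Proc.\ IEEE ISIT}, 2013. arXiv:1301.7023.
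\end{thebibliography}

\end{document}
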